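# Survival or Hazard: A Sharp Limit on Panels That Are Low-Rank on Both Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic control for time-to-event outcomes can average the donors' survival curves or their hazards. Each choice rests on its own low-rank model, and the two can lead to opposite conclusions. We ask when both models can be true. We prove that a panel of continuous curves with survival rank $r$ and hazard rank $k$ contains at most $\binom{r+k-1}{k}$ distinct curves. The bound is sharp, and for $r\ge3$ and $k\ge2$ we determine all panels that attain it. We also obtain a finite bound for low-rank log-hazards. It follows that the scale of a synthetic survival control can be learned: $\binom{r+k-1}{k}$ distinct donors always suffice to choose a valid scale and weights from the pre-period, and for $r\ge3$, $k\ge2$ one fewer does not. With $K$ censored observations per unit and period, the resulting estimator converges at rate $K^{-1/2}$ without being told the scale.

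## 1 Introduction

Suppose that one country adopts a new second-line cancer therapy while others keep the old one. To evaluate the therapy, we need the survival curve that the adopting country would have had without it. Han and Shah (2025) propose Synthetic Survival Control (SSC) for this task. SSC learns weights on the other countries from first-line outcomes and applies them to second-line outcomes.

One must first decide what to average. If countries differ in their shares of a few latent patient types, their survival curves have low rank, and one should average survival curves. If they differ in their exposure to a few causes of failure, their hazards have low rank, and one should average hazards. Both accounts are plausible. They can even fit the same pre-period perfectly and disagree about the sign of the treatment effect (Section 4).

Han and Shah draw on both accounts, and on a third. They describe SSC as combining hazard trajectories, motivate it by a low-rank log-hazard, and prove their guarantees for a low-rank survival function. A Taylor expansion links these scales approximately, while their theorems assume exact rank. This raises the question we study: *Can one panel be low-rank on both the survival scale and the hazard scale, and how many donors does it take for the data to tell the scales apart?*

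### 1.1 Contributions

We show that the two models can coexist on exactly $\binom{r+k-1}{k}$ distinct units and no more (Theorem 1). The only regularity needed is continuity in time. We classify the extremal panels, which have the algebraic form of a cure model with several latent lesions (Theorem 2). We also prove that a low-rank log-hazard is compatible with low-rank survival on only boundedly many units (Proposition 1).

We then drop the assumption that the scale is known. We find the exact number of donors needed to choose the scale and weights from the pre-period (Theorem 3), and give a finite-sample guarantee under censoring (Theorem 4).

### 1.2 Organization

Section 2 discusses earlier work. Section 3 states the framework and results, Section 4 gives an example, and Section 5 lists what remains open. The main proofs are in the appendices.

## 2 Related Works

**Synthetic Control and the Choice of Scale.** Synthetic controls are usually justified by a factor model on a scale fixed in advance (Abadie et al., 2010; Agarwal et al., 2024). For durations, Han and Shah (2025) use the survival scale, and Deaner and Ku (2024) impose linear relations among hazards. Rodriguez-Deniz and Blei (2026) place the low-rank structure inside an exponential family. Curth et al. (2024) study the biases of weighting event times or their logarithms. For difference-in-differences, Roth and Sant'Anna (2023) characterize when parallel trends holds on all monotone scales. We know of no earlier characterization of panels that are low-rank on both of our scales.

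**Linear Independence in Exponential Families.** The case $k=1$ of Theorem 1 is the classical linear independence of exponentials (Karlin, 1968). Independence persists for $k\ge2$ if the sufficient statistic ranges over an open set (Barndorff-Nielsen, 1965). Here that statistic only traces a path in $\mathbb R^k$, and independence can fail, as it does for Beta densities (Ahmad and Al-Hussaini, 1982). Theorem 1 determines how badly it can fail.

**Equations over Function Fields.** The closest quantitative result we know is due to Evertse and Zannier (2004), building on Bombieri et al. (2001). They treat more general exponential equations using Wronskians and degree bounds. For algebraic functions, their result specializes to a bound for our problem with leading term $\binom{r+1}{2}^k$. Our bound is exact, is polynomial in $k$ for fixed $r$, and requires no differentiability. Our Lemma 1 is a version, for real exponents, of the unboundedness of logarithmic images of algebraic varieties (Bergman, 1971).

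## 3 Causal Framework: Two Scales for One Panel

### 3.1 Setup

There are $N$ units and two periods $p\in\{0,1\}$. Unit $n$ is treated in period 1. The other $N_0=N-1$ units form the donor set $\mathcal I$. We rescale the evaluation horizon to $[0,1]$ and write $S_{p,i}$ for the potential survival function of unit $i$ in period $p$ under control.

A *curve* is a continuous function $S:[0,1]\to(0,\infty)$ with $S(0)=1$. We assume that all $S_{p,i}$ are curves, as they are whenever hazards are integrable.

**Three ranks.** For a set $U$ of curves, define the survival rank and the hazard rank by
$$
\mathrm{rk}_S(U)=\dim\operatorname{span}U,\qquad
\mathrm{rk}_H(U)=\dim\operatorname{aff}\{-\log S:S\in U\},
$$
where $\operatorname{aff}$ is the affine hull. Survival rank at most $r$ and hazard rank at most $k$ mean, respectively, that
$$
S_i(t)=\langle u(t),v_i\rangle,\quad v_i\in\mathbb R^r,
\qquad\text{and}\qquad
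-\log S_i(t)=\Lambda(t)+\langle b(t),a_i\rangle,\quad a_i\in\mathbb R^k.
$$
The Cox and Aalen designs simulated by Han and Shah have hazard rank one.

If the hazards $h=-S'/S$ are continuous and positive, the log-hazard rank $\mathrm{rk}_L(U)$ is the affine dimension of the functions $\log(h/h(0))$. It is zero exactly under proportional hazards.

For $r\ge1$ and $k\ge0$, put
$$
B(r,k)=\binom{r+k-1}{k}.
$$

### 3.2 Causal Estimand

The estimand is $\theta=S_{1,n}$. Under SUTVA and non-informative censoring with follow-up through the horizon, all other curves $S_{p,i}$ are identified. We call them *observed*.

The two scales are $g(s)=s$, with $d_g=r-1$, and $g(s)=-\log s$, with $d_g=k$. Since every curve equals one at time zero, survival rank $r$ is the same as affine dimension $r-1$.

**Assumption 1 (Factor Model on an Unknown Scale).** For at least one of the two scales $g$:

- (a) The functions $g(S_{0,i})$, $i\in[N]$, have affine dimension at most $d_g$.
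- (b) The function $g(S_{0,n})$ is an affine combination of the $g(S_{0,i})$, $i\in\mathcal I$.
- (c) If $\sum_{i\in[N]}\lambda_i=0$ and $\sum_i\lambda_i g(S_{0,i})=0$, then $\sum_i\lambda_i g(S_{1,i})=0$.

On the survival scale, these conditions follow from Assumptions 4, 6 and 8 of Han and Shah, imposed over the whole horizon. The analyst knows $r$ and $k$, but does not know $g$.

### 3.3 Case 1: Both Scales Fit

**Theorem 1 (Sharp Rank Trade-off).** If a set $U$ of curves has $\mathrm{rk}_S(U)\le r$ and $\mathrm{rk}_H(U)\le k$, then
$$
|U|\le B(r,k).
$$
For every $r\ge1$ and $k\ge0$, equality is attained by a set of survival functions.

The inequality is proved in Appendix A. For equality, let $m=r-1$ and
$$
\mathcal E_m=\{\nu\in\mathbb Z_{\ge0}^{k+1}:\nu_0+\dots+\nu_k=m\},
\qquad |\mathcal E_m|=B(r,k).
$$
Take distinct $c_0,\dots,c_k\in(0,1)$, a nonincreasing curve $G$, and a continuous distribution function $F$ with $0=F(0)<F(1)$. Set
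$$
S_\nu(t)=G(t)\prod_{j=0}^k\bigl(1-c_jF(t)\bigr)^{\nu_j},\qquad \nu\in\mathcal E_m. \tag{1}
$$
These curves are distinct. They lie in the span of $G,GF,\dots,GF^m$, and their logarithms are affine in $\nu$. Their ranks are therefore at most $r$ and $k$.

Formula (1) is a latent-cause cure model in the spirit of Yakovlev and Tsodikov (1996). A patient in unit $\nu$ carries $m$ independent lesions, $\nu_j$ of them of kind $j$. Such a lesion is active with probability $c_j$, and then causes failure at a time with distribution $F$. The next theorem shows that this form is forced.

**Theorem 2 (Extremal Panels).** Let $r\ge3$ and $k\ge2$. Every set attaining equality in Theorem 1 has the form (1) for some curve $G$, some continuous nonconstant $F$ with $F(0)=0$, and distinct reals $c_j$ with $1-c_jF>0$.

The proof is in Appendix B. In this statement, $F$ and $G$ need not be monotone.

**The role of continuous time.** Some continuity is necessary. The infinitely many step functions $1-c\,\mathbf 1\{t\ge1/2\}$, $0<c<1$, have survival rank two and hazard rank one.

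The proof of Theorem 1 uses only that $[0,1]$ is connected. Dividing densities by their values at one point therefore gives a more general statement: *among continuous positive densities on a connected space, an $m$-dimensional mixture family and a $k$-dimensional exponential family share at most $\binom{m+k}{k}$ members.* For $k=2$, equality holds for the densities $\mathrm{Beta}(a+1,b+1)$ with nonnegative integers $a+b\le m$.

**The log-hazard scale.** The third scale obeys similar limits, proved in Appendix C.

**Proposition 1.** Let $U$ have continuous positive hazards and $\mathrm{rk}_L(U)\le q$.

- (a) If $\mathrm{rk}_S(U)\le r$, then $|U|\le2^{r-1}B(r,q)$.
- (b) If $\mathrm{rk}_H(U)\le k$, then $U$ is a union of at most $B(k+1,q)$ proportional hazards families.

**Corollary 1 (Random Units).** Draw $N$ curves independently from an atomless distribution on a family $\mathcal F$. If $\mathcal F$ has finite hazard rank or finite log-hazard rank, the sample has survival rank $N$ almost surely. If $\mathcal F$ has finite survival rank, the sample has hazard rank $N-1$ almost surely.

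*Proof.* By Theorem 1 or Proposition 1, the span of the first $i-1$ curves contains only finitely many members of $\mathcal F$. The $i$th curve avoids them almost surely. For the second claim, use the affine hull of the logarithms in the same way. ∎

Thus, under any hazard or log-hazard factor model with atomless heterogeneity, the exact span condition of SSC fails almost surely, however many donors there are. The span condition can still hold approximately.

### 3.4 Case 2: The Scale Is Unknown

#### 3.4.1 Identification

A *design* maps the pre-period curves to a scale $g$ and weights $w\in\mathbb R^{\mathcal I}$. It is *valid* for a class of panels if $g(\theta)=\sum_{i\in\mathcal I}w_i\,g(S_{1,i})$ throughout the class.

**Theorem 3 (Number of Donors).** Let $r\ge3$ and $k\ge2$. Consider the panels that satisfy Assumption 1 and have $N_0$ donors with distinct pre-period curves.

- (i) If $N_0\ge B(r,k)$, a valid design exists. In particular, $\theta$ is identified.
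- (ii) If $N_0=B(r,k)-1$, no valid design exists.
- (iii) If $N_0=B(r-1,k-1)+1$, then $\theta$ is not identified even from all observed curves of both periods.

The proof is in Appendix D. When $r=k+1$, the thresholds in (i) and (iii) are within a factor of four, and both have order $4^k/\sqrt k$. This growth is a worst-case phenomenon. For random units as in Corollary 1, $\max\{r,k+1\}$ donors almost surely single out the scale.

#### 3.4.2 Estimator

Let $r\ge2$ and $k\ge1$. For $J\subseteq[N]$, define
$$
M_J^g:\Bigl\{\lambda\in\mathbb R^J:\sum_i\lambda_i=0\Bigr\}\to L^2[0,1],
\qquad M_J^g\lambda=\sum_{i\in J}\lambda_i\,g(S_{0,i}).
$$
Its rank is the affine dimension of these functions. Write $\sigma_j$ for the $j$th largest singular value.

1. **Estimate the curves.** Compute the Kaplan–Meier estimate $\widehat S_{p,i}$ of each observed curve, and form $\widehat M^g_J$. If an estimate reaches zero, return an arbitrary curve.
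2. **Select the scale.** Choose the $g$ that minimizes $\sigma_{d_g+1}(\widehat M^g_{[N]})$.
3. **Learn the weights.** Use principal component regression, as in SSC. Let $\widehat R$ be the best rank-$d_g$ approximation of $\widehat M^g_{\mathcal I}$, and set
$$
\widehat x=g(\widehat S_{0,n})-\frac1{N_0}\sum_{i\in\mathcal I}g(\widehat S_{0,i}),
\qquad \widehat w=\frac{\mathbf 1}{N_0}+\widehat R^{+}\widehat x .
$$
4. **Extrapolate.** Return $\widehat\theta=g^{-1}\bigl(\max\{0,\sum_i\widehat w_i\,g(\widehat S_{1,i})\}\bigr)$.

#### 3.4.3 Finite Sample Consistency

**Assumption 2 (Sampling).** Each observed curve has at least $K$ i.i.d. patients. Within each unit and period, the censoring time is independent of the event time and exceeds $1$ with probability at least $\delta>0$. All hazards are at most $L$, where $L\ge1$.

**Assumption 3 (Separation and Spectrum).** Some $B(r,k)+1$ units have pre-period curves that are pairwise at least $\eta>0$ apart in sup norm. On the scale of Assumption 1, $\sigma_{d_g}(M^g_{\mathcal I})\ge\xi\sqrt{N_0}$ for some $\xi\in(0,1]$.

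We do not assume that the wrong scale fits badly. That follows from Theorem 1.

**Theorem 4.** There are an absolute constant $C$ and a constant $\gamma=\gamma(r,k,L,\eta)>0$ with the following property. Suppose Assumptions 1–3 hold, $\alpha\in(0,1)$, and
$$
\varepsilon:=\frac{Ce^{L}}{\delta}\sqrt{\frac{\log(N/\alpha)}{K}}
\le\min\Bigl\{\frac\xi2,\frac{\gamma}{3\sqrt N}\Bigr\}.
$$
Then, with probability at least $1-\alpha$, Step 2 selects the correct scale and
$$
\sup_{t\in[0,1]}|\widehat\theta(t)-\theta(t)|\le17L^2\xi^{-2}\varepsilon .
$$

The proof is in Appendix E.

## 4 A Worked Example

Let $r=3$ and $k=2$. Put $\ell_0=1-0.2t$, $\ell_1=1-0.6t$ and $\ell_2=1-0.4t$. The treated unit has pre-period curve $\ell_0\ell_2$, and there are three donors.

| Pre-period curve | Post-period curve | Survival weight | Hazard weight |
|---|---|---|---|
| $\ell_0^2$ | $e^{-t}$ | $1/2$ | $1/2$ |
| $\ell_0\ell_1$ | $e^{-t}$ | $1/2$ | $0$ |
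| $\ell_2^2$ | $e^{-3t}$ | $0$ | $1/2$ |

Both sets of weights are convex and fit the pre-period exactly. The survival scale gives $\theta(1)=e^{-1}\approx0.37$, while the hazard scale gives $\theta(1)=e^{-2}\approx0.14$. If survival under treatment is $0.25$, one analysis finds harm and the other finds benefit.

Adding the donors $\ell_1^2$ and $\ell_1\ell_2$ leaves both pre-period ranks unchanged. By Theorem 1, any seventh distinct curve must raise one of them.

## 5 Conclusion

Exact factor models for survival curves and for hazards exclude each other once a panel has more than $\binom{r+k-1}{k}$ distinct units. The scale of a synthetic survival control can therefore be learned from the pre-period.

Three questions remain open. First, when post-period donor curves may also be used, Theorem 3 places the identification threshold between $B(r-1,k-1)+2$ and $B(r,k)$ without determining it. Second, we do not know the sharp bound in Proposition 1(a). Third, the constant $\gamma$ comes from compactness and is not explicit. The Taylor approximation of Han and Shah suggests that it is very small for large $r$.

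## Appendix A. Proof of Theorem 1

The linear relations on the two scales define a complex analytic set, and the panel traces a path in it. We show that this set is unbounded in logarithmic coordinates. A limit at infinity then splits the units into two groups, each with one rank reduced.

Products, exponentials, moduli and logarithms of vectors are taken coordinatewise. Let $\mathbb T=(\mathbb C\setminus\{0\})^N$. We use two standard facts (Chirka, 1989):

- (F1) A compact analytic subset of an open set in $\mathbb C^d$ is finite.
- (F2) If $y$ is a non-isolated point of an analytic set $Y$, there is a nonconstant holomorphic map $\varphi$ from the unit disc to $Y$ with $\varphi(0)=y$.

**Lemma 1.** Let $X\subseteq\mathbb T$ be a closed analytic set and $A\subseteq\mathbb R^N$ a linear subspace. If $\{y\in A:e^y\in X\}$ has a non-isolated point, then $A\cap\{\log|z|:z\in X\}$ is unbounded.

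*Proof.* For $z\in X$, let $Y_z=\{y\in A+\mathrm iA:ze^y\in X\}$. This is an analytic subset of the complex vector space $A+\mathrm iA$, and it contains $0$. Define
$$
Z=\{z\in X:\ \log|z|\in A,\ \ 0\text{ is not isolated in }Y_z\}.
$$
By hypothesis, $Z$ is nonempty.

We claim that $Z$ is closed in $\mathbb T$. Only the last condition needs checking. Suppose $0$ is isolated in $Y_z$, and choose a small sphere around $0$ in $A+\mathrm iA$ that misses $Y_z$. Since $X$ is closed and the sphere is compact, it also misses $Y_{z'}$ for all $z'\in X$ near $z$. The part of $Y_{z'}$ inside the sphere is then compact, and hence finite by (F1). So $0$ is isolated in $Y_{z'}$, which proves the claim.

If the conclusion of the lemma fails, $Z$ is compact. Choose $z\in Z$ of largest Euclidean norm. By (F2), there is a nonconstant holomorphic $\varphi$ with values in $Y_z$ and $\varphi(0)=0$. Put $\psi=ze^{\varphi}$.

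For each $\zeta$ in the disc, we have $\psi(\zeta)\in X$ and $\log|\psi(\zeta)|=\log|z|+\operatorname{Re}\varphi(\zeta)\in A$. Also, $0$ is not isolated in $Y_{\psi(\zeta)}=Y_z-\varphi(\zeta)$, because $\varphi$ is nowhere locally constant. Thus $\psi$ takes values in $Z$, and $\|\psi\|_2\le\|z\|_2$.

The holomorphic function $\sum_i\psi_i\bar z_i$ therefore attains its maximum modulus at $0$, so it equals $\|z\|_2^2$ everywhere. Equality in Cauchy–Schwarz gives $\psi\equiv z$. Hence $\varphi$ is constant, a contradiction. ∎

**Lemma 2 (Splitting).** A finite set $U$ of at least two curves has a partition into nonempty sets $I$ and $J$ with
$$
\mathrm{rk}_H(I)<\mathrm{rk}_H(U),\qquad \mathrm{rk}_S(J)<\mathrm{rk}_S(U).
$$

*Proof.* Write $U=\{S_1,\dots,S_N\}$ and $S(t)=(S_i(t))_i$. Let $W\subseteq\mathbb C^N$ be the complex span of the vectors $S(t)$. Since row rank equals column rank, the survival rank of any subset $J$ is the dimension of the projection of $W$ to $\mathbb C^J$.

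Let $y(t)=\log(S(t)/S_1(t))$, and let $A$ be the real span of these vectors. Then $e^{y(t)}\in W\cap\mathbb T$. The range of $y$ is connected, and it has more than one point because $y(0)=0$ and $S_2\ne S_1$. So it has no isolated points.

Lemma 1, with $X=W\cap\mathbb T$, gives $z^{(j)}\in X$ such that $\log|z^{(j)}|\in A$ and $\|\log|z^{(j)}|\|\to\infty$. Every vector in $A$ has first coordinate zero. Hence
$$
\min_i|z_i^{(j)}|\big/\max_i|z_i^{(j)}|\to0 .
$$
Along a subsequence, $x^{(j)}=z^{(j)}/\|z^{(j)}\|_\infty$ converges to a nonzero $x\in W$ with at least one zero coordinate. Put $I=\{i:x_i\ne0\}$ and $J=\{i:x_i=0\}$.

The projection of $W$ to $\mathbb C^J$ annihilates $x$, so $\mathrm{rk}_S(J)<\mathrm{rk}_S(U)$.

Now suppose that $\log S_l=\sum_{i\in I}\lambda_i\log S_i$ with $\sum_i\lambda_i=1$. The same relation holds among the coordinates of every vector in $A+\mathbb R\mathbf 1$, and in particular for $\log|x^{(j)}|$. The coordinates of this vector in $I$ stay bounded. So does its $l$th coordinate, and therefore $l\in I$. Thus no member of $J$ has its logarithm in the affine hull of the logarithms from $I$. This gives $\mathrm{rk}_H(I)<\mathrm{rk}_H(U)$. ∎

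**Completing the proof.** It suffices to treat finite $U$, and we use induction on $|U|$. The case $|U|\le1$ is immediate. If $|U|\ge2$, then $r\ge2$ and $k\ge1$. Lemma 2 and Pascal's rule give
$$
|U|=|I|+|J|\le B(r,k-1)+B(r-1,k)=B(r,k).\qquad∎
$$

## Appendix B. Proof of Theorem 2

Fix $k\ge2$. Call a set of curves *$s$-full* if it has survival rank at most $s+1$, hazard rank at most $k$, and $\binom{s+k}{k}$ elements. The given set $U$ is $m$-full, where $m=r-1$. We use the following observation.

$(*)$ Let $s\ge1$, and partition an $s$-full set as $I\cup J$ with $\mathrm{rk}_H(I)\le k-1$ and $\mathrm{rk}_S(J)\le s$. Then $J$ is $(s-1)$-full and $\mathrm{rk}_H(I)=k-1$.

Indeed, Pascal's rule forces equality in Theorem 1 for both parts. In particular $|I|=B(s+1,k-1)>B(s+1,k-2)$, which rules out a smaller hazard rank.

**Step 1: Coordinates.** Repeated use of Lemma 2 and $(*)$ gives a $1$-full subset $\{\ell_0,\dots,\ell_k\}$ of $U$. These curves span a plane and equal one at time zero, so they lie on an affine line.

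Choose a curve $G_0$ on the segment from $\ell_0$ to $\ell_1$ that differs from every $\ell_j$, and put $F=(\ell_0-\ell_1)/G_0$. Then $\ell_j=G_0(1-c_jF)$ for distinct nonzero reals $c_j$.

Since $k+1>B(2,k-1)$, these curves have hazard rank exactly $k$. Their logarithms are therefore an affine basis for the logarithms of $U$. So each member of $U$ is uniquely of the form $G_0\,\phi_\nu(F)$, where
$$
\phi_\nu(x)=\prod_{j=0}^k(1-c_jx)^{\nu_j},\qquad \nu\in\mathbb R^{k+1},\quad\sum_j\nu_j=1.
$$
We identify curves with their exponent vectors. Hazard rank is then the affine dimension of the exponents.

**Step 2: One splitting for each coordinate.** Let $E\subseteq U$ be $s$-full with $s\ge1$. Put
$$
\mu_j=\min_{\nu\in E}\nu_j,\qquad E_j=\{\nu\in E:\nu_j>\mu_j\}.
$$
The range of $F$ is a nondegenerate interval on which all $1-c_jx$ are positive. A linear relation among the curves therefore continues analytically to a relation among the $\phi_\nu$ on the upper half-plane. There, $|\phi_\nu(x)|\asymp|1-c_jx|^{\nu_j}$ as $x\to1/c_j$.

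Hence a curve with $\nu_j=\mu_j$ is not in the span of $E_j$, and $\mathrm{rk}_S(E_j)\le s$. Also, $E\setminus E_j$ has hazard rank at most $k-1$. By $(*)$, each $E_j$ is $(s-1)$-full, and each $E\setminus E_j$ has hazard rank exactly $k-1$.

If $E_i=E_j$ with $i\ne j$, then two coordinates are constant on $E\setminus E_j$, so its hazard rank is at most $k-2$. Thus the sets $E_j$ are distinct. They have equal size, so none contains another.

**Step 3: The exponents form a lattice.** We show by induction on $s$ that every $s$-full $E\subseteq U$ equals $\mu+\mathcal E_s$, where $\mu$ is its coordinatewise minimum. The case $s=0$ is trivial.

Let $s\ge1$, and write $\mathbf e_j$ for the unit vectors. By induction,
$$
E_j=\mu+b^{(j)}+\mathcal E_{s-1},\qquad b^{(j)}\ge0,\quad b^{(j)}_j>0.
$$
If $b_i^{(j)}>0$ for some $i\ne j$, then $E_j\subseteq E_i$, contrary to Step 2. So $b^{(j)}=\beta\mathbf e_j$ with $\beta>0$. Because exponents sum to one, $\beta$ does not depend on $j$. We now show that $\beta=1$.

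- If $s=1$, then $E$ has survival rank two, so the functions $(1-c_jx)^\beta$, $j=0,1,2$, are linearly dependent. Their first three Taylor coefficients are $1$, $-\beta c_j$ and $\binom\beta2c_j^2$. The Vandermonde determinant forces $\beta=1$.
- If $s\ge2$, the point $\mu+\beta\mathbf e_0+\mathbf e_1+(s-2)\mathbf e_2$ lies in $E_0$. Its coordinate $\nu_1$ exceeds $\mu_1$, so it also lies in $E_1$. Hence $1\in\beta+\mathbb Z_{\ge0}$, and $\beta=1$.

Thus $E\supseteq\bigcup_jE_j=\mu+\mathcal E_s$, and the two sets have equal size. This completes the induction. Taking $E=U$ and $G=G_0\,\phi_\mu(F)$ gives (1). ∎

## Appendix C. Proof of Proposition 1

For (b), apply Theorem 1 to the curves $h/h(0)$. They span a space of dimension at most $k+1$, and their logarithms have affine dimension at most $q$.

For (a), we may take $U$ finite, with ranks exactly $r$ and $q$. We use induction on $N=|U|$. If $q=0$, the hazard rank is at most one, and Theorem 1 gives $N\le r\le2^{r-1}$.

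Let $q\ge1$, so that $r\ge2$. Define $W$ as in Lemma 2, and write $h(t)=(h_i(t))_i$. Both $S(t)$ and $-S'(t)$ lie in $W\cap\mathbb T$. Put
$$
X_0=\{f/(z\,h(0)):f,z\in W\cap\mathbb T\}.
$$
By Chevalley's theorem, $X_0$ is constructible. Its Euclidean closure $X$ in $\mathbb T$ therefore equals its Zariski closure, and is algebraic (Mumford, 1999, §§I.8 and I.10).

Let
$$
y_i(t)=\log\frac{h_i(t)}{h_i(0)}-\log\frac{h_1(t)}{h_1(0)},
$$
and let $A$ be the real span of the $y(t)$. The path $y$ is continuous and nonconstant, and $e^{y(t)}\in X_0$. Lemma 1 gives $y^{(j)}\in A\cap\log|X|$ with $\|y^{(j)}\|\to\infty$.

Since $X_0$ is dense in $X$, there are $f^{(j)},z^{(j)}\in W\cap\mathbb T$ of unit sup norm and reals $\kappa_j$ such that
$$
\log|f^{(j)}|-\log|z^{(j)}|=y^{(j)}+\kappa_j\mathbf 1+O(1).
$$
Pass to a subsequence on which $f^{(j)}\to f$ and $z^{(j)}\to z$. Both limits are nonzero elements of $W$. As in Lemma 2, their zero sets $J_1$ and $J_2$ have survival rank at most $r-1$.

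Let $I$ be the set of remaining indices. The coordinates of $y^{(j)}+\kappa_j\mathbf 1$ in $I$ are bounded. If $I$ had log-hazard rank $q$, every coordinate would be a fixed affine combination of these, and hence bounded. Since $y^{(j)}_1=0$, both $\kappa_j$ and $y^{(j)}$ would then be bounded, which is false.

So $I$ is empty or has log-hazard rank at most $q-1$. All three sets are proper subsets of $U$, and induction gives
$$
N\le2^{r-1}B(r,q-1)+2\cdot2^{r-2}B(r-1,q)=2^{r-1}B(r,q).\qquad∎
$$

## Appendix D. Proof of Theorem 3

**Part (i).** If $S_{0,n}$ equals a donor's curve, put weight one on that donor. This is valid on either scale by Assumption 1(c).

Otherwise, there are more than $B(r,k)$ distinct pre-period curves. By Theorem 1, Assumption 1(a) holds on only one scale. Choose that scale, and any affine weights given by 1(b). They are valid by 1(c).

**Part (iii).** Use (1) in the pre-period, with $G=1$, $F(t)=t$ and $m=r-1\ge2$. Write $\ell_j=1-c_jt$. Let
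$$
P=\{\nu\in\mathcal E_m:\nu_0\ge1,\ \nu_k=0\},\qquad |P|=B(r-1,k-1).
$$
The donors are $P\cup\{m\mathbf e_k\}$, and the treated unit is $(m-1)\mathbf e_0+\mathbf e_k$.

The treated curve $\ell_0^{m-1}\ell_k$ is an affine combination of the donor curves $\ell_0^m$ and $\ell_0^{m-1}\ell_1$. Its logarithm is an affine combination of $\log\ell_0^m$ and $\log\ell_k^m$. So 1(a) and 1(b) hold on both scales.

In the post-period, give the donors in $P$ the curve $e^{-t}$, and give the last donor $e^{-(m+1)t}$. There are two ways to complete the panel.

- Take $\theta(t)=e^{-t}$. All pre-period polynomials except $\ell_k^m$ vanish at $1/c_0$, so the last donor has coefficient zero in every linear relation. All other units share one post-period curve. Hence 1(c) holds on the survival scale.
- Take $\theta(t)=e^{-2t}$. Then $-\log S_{1,\nu}(t)=(1+\nu_k)t$ for every unit. The functions $\log\ell_j$ are linearly independent, since their derivatives have distinct poles. So every affine relation among the pre-period logarithms is an affine relation among the exponents $\nu$. Hence 1(c) holds on the hazard scale.

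The two panels have the same observed curves and different estimands.

**Part (ii).** Keep the same treated unit, and use all other elements of $\mathcal E_m$ as donors. Conditions 1(a) and 1(b) still hold on both scales.

Suppose the design selects the survival scale. Take $S_{1,\nu}(t)=e^{-\langle b,\nu\rangle t}$, where the positive vector $b$ makes all rates distinct. Assumption 1 holds on the hazard scale. These curves are linearly independent, so no survival weights reproduce $\theta$.

Suppose instead that it selects the hazard scale. Choose $t_*\in(0,1)$ at which the values $S_{0,\nu}(t_*)\in(0,1)$ are distinct, and take $S_{1,\nu}(t)=1-S_{0,\nu}(t_*)\,t$. Assumption 1 holds on the survival scale. The logarithms of these curves are linearly independent, so no hazard weights reproduce $\theta$. ∎

## Appendix E. Proof of Theorem 4

**A uniform gap.** Consider all $(B(r,k)+1)$-tuples of curves that are pairwise at least $\eta$ apart and whose cumulative hazards are nondecreasing and $L$-Lipschitz. By Arzelà–Ascoli, this set is compact in sup norm. The function $\max_g\sigma_{d_g+1}(M^g)$ is continuous on it, and positive by Theorem 1. Let $\gamma>0$ be its minimum.

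Adding units enlarges the domain of $M^g$ and cannot decrease its singular values. So $\sigma_{d_g+1}(M^g_{[N]})$ is zero on the correct scale and at least $\gamma$ on the other.

**Kaplan–Meier error.** Bitouzé et al. (1999) prove the following. For $K$ i.i.d. observations under independent censoring with censoring survival function $Q$, there is an absolute constant $C'$ such that, for all $x>0$,
$$
\Pr\bigl(\sqrt K\,\|Q(\widehat S-S)\|_\infty>x\bigr)\le2.5\,e^{-2x^2+C'x}.
$$
Take a union bound over the at most $2N$ observed curves. For $C$ large enough, with probability at least $1-\alpha$ all errors on $[0,1]$ are at most $\varepsilon e^{-L}/2$. We work on this event. Since $S\ge e^{-L}$ and $\varepsilon\le1$, we have $\|g(\widehat S)-g(S)\|_\infty\le\varepsilon$ on both scales.

**Selecting the scale.** We have $\|\widehat M^g_J-M^g_J\|\le\sqrt{|J|}\,\varepsilon$. By Weyl's inequality, each singular value in Step 2 moves by at most $\gamma/3$. The correct scale is therefore selected.

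**The weights.** Let $M=M^g_{\mathcal I}$, which has rank exactly $d_g$. Let $x$ be the population version of $\widehat x$, and put $w=\mathbf 1/N_0+M^+x$. By Assumption 1(b), $x$ lies in the range of $M$. By 1(c), $g(\theta)=\sum_iw_i\,g(S_{1,i})$.

All true transformed curves take values in $[0,L]$. Together with Weyl's inequality and $\varepsilon\le\xi/2$, this gives
$$
\|x\|_2\le L,\qquad\|\widehat x-x\|_2\le2\varepsilon,\qquad
\|\widehat R-M\|\le2\sqrt{N_0}\,\varepsilon,\qquad
\sigma_{d_g}(\widehat R)\ge\tfrac12\xi\sqrt{N_0}.
$$
For operators of equal finite rank, Wedin (1973) gives $\|\widehat R^+-M^+\|\le2\|\widehat R^+\|\,\|M^+\|\,\|\widehat R-M\|$. Therefore
$$
\|\widehat w-w\|_1
\le\sqrt{N_0}\Bigl(\|\widehat R^+-M^+\|\,\|x\|_2+\|\widehat R^+\|\,\|\widehat x-x\|_2\Bigr)
\le\Bigl(\frac{8L}{\xi^2}+\frac4\xi\Bigr)\varepsilon
\le\frac{12L\varepsilon}{\xi^2},
$$
and $\|\widehat w\|_1\le1+2(L+2\varepsilon)/\xi\le5L/\xi$.

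**Collecting terms.** We obtain
$$
\Bigl\|\sum_i\widehat w_i\,g(\widehat S_{1,i})-g(\theta)\Bigr\|_\infty
\le\|\widehat w\|_1\,\varepsilon+L\,\|\widehat w-w\|_1
\le17L^2\xi^{-2}\varepsilon .
$$
Truncation at zero does not increase this error, and $g^{-1}$ is $1$-Lipschitz on $[0,\infty)$ for both scales. ∎
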